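# Distribution-Free Optimality of Gibbs Learning with Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs algorithm samples a model from a prior that has been exponentially reweighted by the empirical risk. Its known guarantees pay for the prior mass of good models, or require a bounded or light-tailed loss. We show that convexity can replace both requirements. The prior may be any log-concave density on $\mathbb R^d$, and the loss any convex function, possibly unbounded or infinite.

First, a random point satisfying $m$ i.i.d. convex constraints violates a new one with probability $O((d+\ln(1/\delta))/m)$, at confidence $1-\delta$. This is the minimax rate. It holds for every distribution, although the worst feasible point can fail completely even in the plane.

Second, we prove a high-probability, variance-sensitive bound on the clipped excess risk, against any comparator whose own loss is bounded. It gives first-order oracle inequalities and parametric posterior contraction with no prior-mass term and no factor $\ln m$.

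Both results rest on a leave-one-out inequality for log-concave measures, which we derive from the Kannan–Lovász–Simonovits inequality.

## 1 Introduction

A learner observes a sample $S=(z_1,\dots,z_m)$ of independent examples from an unknown distribution $\mathcal D$ and has to choose a parameter $w\in\mathbb R^d$. The quality of $w$ on an example $z$ is measured by a loss $\ell(w,z)\in(-\infty,+\infty]$, which in this paper is convex in $w$. Write $\widehat R_S(w)=\frac1m\sum_i\ell(w,z_i)$. Given a prior $\pi\propto e^{-U}$ with $U$ convex, the *Gibbs algorithm* draws its output from

$$
\widehat p_{S,\gamma}(w)\;\propto\; e^{-\gamma\widehat R_S(w)-U(w)},\qquad \gamma>0. \tag{1}
$$

We ask how well one such draw generalizes when the loss has no Lipschitz constant and no upper bound. The question comes up in several settings.

***Bayesian inference.*** For the negative log-likelihood and $\gamma=m$, the density (1) is the Bayes posterior. The loss is convex in generalized linear models with canonical link. It is typically unbounded on the support of the prior.

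***Random interpolators.*** Suppose that $\ell(\cdot,z)$ is zero on a convex set $C_z$ and infinite elsewhere. Then (1) is the prior conditioned on the *version space* $V_S=\bigcap_i C_{z_i}$. This describes a typical interpolator in multiclass and structured linear prediction (Daniely and Shalev-Shwartz, 2014), where

$$
C_{(x,y)}=\{w:\ \langle w,\Psi(x,y)\rangle>\langle w,\Psi(x,y')\rangle\ \text{ for all } y'\neq y\}.
$$

It also covers linear classification that must be robust to an arbitrary set of input perturbations.

***Sampled constraints.*** The scenario approach to robust convex programming replaces an uncertain constraint by $m$ random instances. The feasible point that minimizes a fixed convex objective has violation probability of order $d/m$ (Calafiore and Campi, 2005; Campi and Garatti, 2008).

Other feasible points can be much worse, as the following example in the spirit of Feldman (2016) shows. Fix $N$ points on the unit circle. Let $z$ contain each of them independently with probability $1/2$, and let $C_z$ be the convex hull of $z$ and the centered disc of radius $1/2$. If $N\gg2^m$, then with high probability one of the $N$ points lies in $V_S$. That point violates a new constraint with probability $1/2$. Uniform convergence therefore cannot tell us whether a *typical* feasible point is good.

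### 1.1 Our Contribution

The general theory of (1) is based on the information complexity

$$
-\ln\int e^{-\gamma(\widehat R_S(w)-\widehat R_S(w^\star))}\,\pi(\mathrm dw), \tag{2}
$$

where $w^\star$ is a comparator (McAllester, 1998; Zhang, 2006; Grünwald and Mehta, 2020). In regular problems with $\gamma$ of order $m$, this quantity is of order $d\ln m$. In general it grows with the steepness of the loss and the width of the prior. For hard constraints it equals $\ln(1/\pi(V_S))$, which admits no bound in terms of $d$ and $m$.

This leaves open whether the Gibbs algorithm has any distribution-free rate on general convex problems, and whether that rate is optimal. We answer both questions positively.

**Hard constraints.** For every log-concave prior and every distribution over convex sets, with probability at least $1-\delta$ a draw $w$ from the version space satisfies

$$
\mathbb P_z(w\notin C_z)\;\lesssim\;\frac{d+\ln(1/\delta)}{m}
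$$

(Theorem 2). The same holds for the center of mass of the version space. The bound does not depend on the prior, on a margin, or on the number of labels, and the associated class may have infinite VC dimension. No algorithm can improve the rate, by the lower bound of Ehrenfeucht et al. (1989) for halfspaces.

**General convex losses.** Normalize $\inf U=0$. Suppose that the loss is nonnegative and that the comparator alone has loss at most $M$. Let $Y_w=\min\{\ell(w,z)-\ell(w^\star,z),M\}$ be the clipped excess loss. For $\gamma\le m/(4M)$ we prove that, with probability at least $1-\delta$,

$$
\mathbb E_z Y_w\;\le\;\frac{4\gamma}{m}\,\mathbb E_zY_w^2+C\,\frac{d+U(w^\star)+\ln(1/\delta)}{\gamma}
$$

(Theorem 3, which also treats larger $\gamma$). Thus (2) is replaced by $O(d+U(w^\star))$. For a Gaussian prior of variance $\sigma^2$ we have $U(w^\star)=\|w^\star\|^2/(2\sigma^2)$, so a very wide prior costs nothing. Some clipping is unavoidable, because the output may have infinite expected loss.

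Two consequences are a first-order oracle inequality with leading constant one (Corollary 4), and posterior contraction at rate $d/m$ for log-concave likelihoods with an upper bound on the likelihood ratio (Corollary 5).

### 1.2 Additional Related Work

Haussler, Kearns and Schapire (1994) bound the error of the Gibbs algorithm by $O(\mathrm{VC}/m)$, on average over a target drawn from the prior. Herbrich, Graepel and Williamson (2004) use PAC-Bayesian bounds to show that most of a version space of large prior mass generalizes. Chen and El Alaoui (2026) determine the performance of typical linear interpolators under specific Gaussian models. Our results hold for each target and each distribution.

Optimal distribution-free rates are known for stable compression schemes (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). These do not cover (1), which in general changes when any one example is removed. Carmon, Livni and Yehudayoff (2024) bound the risk of all empirical risk minimizers for convex losses, under a Lipschitz assumption.

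The logarithm in (2) can be removed by localization, under conditions on local prior mass or entropy (Ghosal, Ghosh and van der Vaart, 2000; Catoni, 2007). It can also be removed for strongly convex losses of linear predictors (Audibert and Catoni, 2010). For bounded or sub-Gaussian losses, the expected generalization gap of (1) is $O(\gamma/m)$ (Xu and Raginsky, 2017; Kuzborskij, Cesa-Bianchi and Szepesvári, 2019). Like the latter work, we measure stability through the normalizing constants of neighboring samples.

Our passage to a random half of the sample is modeled on Clarkson and Shor (1989), and uses the differentiation formula of Russo (1981). Rescaling a log-concave integral about a point is a familiar device from universal portfolios (Blum and Kalai, 1999). The comparison of the center of mass with a random draw follows Gilad-Bachrach, Navot and Tishby (2004).

## 2 Preliminaries

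The letters $C,C_1,C_2$ denote universal constants, which we do not optimize, and $a\lesssim b$ means $a\le Cb$. We write $[m]=\{1,\dots,m\}$.

The potential $U:\mathbb R^d\to[0,\infty]$ is convex, with $\inf U=0$ and $0<\int e^{-U}<\infty$. The loss is jointly measurable, and $\ell(\cdot,z)$ is convex and bounded below for almost every $z$. We assume that the normalizing constant of (1) is almost surely positive, so that the algorithm is defined. Probabilities of events involving $w$ refer to the joint draw of $S\sim\mathcal D^m$ and $w\sim\widehat p_{S,\gamma}$.

We use three facts about log-concave densities. The first two are classical; see Lovász and Vempala (2007, Section 5).

**(P1)** If $F$ is convex and $0<\int e^{-F}<\infty$, then $F(w)\ge a\|w\|-b$ for some $a>0$ and $b\in\mathbb R$.

**(P2)** Let $\xi$ be an affine function of a log-concave random vector, with standard deviation $s>0$. Its density is at most $1/s$. Moreover,

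$$
\mathbb P(\xi>\mathbb E\xi)\ge1/e,\qquad \mathbb P(|\xi-\mathbb E\xi|>ts)\le e^{1-t}\quad(t>0).
$$

The tail bound gives $\mathbb E|\xi-\mathbb E\xi|^k\le e\,k!\,s^k$. Hence $\mathbb Ee^{\xi-\mathbb E\xi}\le1+6s^2$ whenever $s\le1/2$.

**(P3) Kannan–Lovász–Simonovits inequality.** There is a universal $K\ge1$ such that, for every log-concave probability density $\rho$ on $\mathbb R^d$ with covariance at most $s^2I$ and every Lipschitz function $\varphi$,

$$
\mathbb E_\rho|\varphi-\mathbb E_\rho\varphi|\le Ks\,\mathbb E_\rho\|\nabla\varphi\|.
$$

For the dimension-free Poincaré inequality see Bizeul, Klartag and Lehec (2026, Theorem 1.1) and Balasubramanian and Kasiviswanathan (2026). For log-concave measures it is equivalent to the $L^1$ form above, up to universal constants (Milman, 2009).

## 3 Sketch of the Analysis

Consider a density $\mu\propto e^{-U-\sum_if_i}$ with convex $f_i$ and mean $\bar w$. Integration by parts shows that the nonnegative numbers

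$$
A_i=\mathbb E_\mu\langle\nabla f_i(w),w-\bar w\rangle
$$

sum to at most $d$. We charge each example's influence to this budget.

Deleting example $i$ multiplies the normalizing constant by $\mathbb E_\mu e^{f_i}$. The difficulty is that this expectation may be dominated by a region that $\mu$ almost never visits. We therefore split $f_i$ into its tangent at $\bar w$ and a nonnegative remainder $r$. In coordinates where $\mu$ is isotropic, convexity gives $\mathbb E_\mu\|\nabla r\|\lesssim A_i$. This bounds the size of the boundary of the region that $r$ cuts off, and (P3) then bounds the mass of that region. The tangent is a one-dimensional object and is handled by (P2).

For hard constraints the tangent contributes nothing, so the leave-one-out errors sum to $O(d)$. Since this holds for every subsample, it can be integrated along a random deletion process. It follows that the Gibbs density is at most $e^{O(d)}$ times the average Gibbs density of a random half of the sample. The other half then serves as an independent test set.

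For general losses the tangent contributes a variance term, which does not fit in the budget. We absorb it by composing the excess loss with a convex function $\psi$ that has enough curvature. The resulting densities depend on $w^\star$ and appear only in the analysis. A weighted Cauchy–Schwarz inequality transfers the conclusion back to (1).

## 4 Main results

### 4.1 Hard constraints

The geometric core of the paper is the following deterministic inequality.

**Lemma 1 (Leave-One-Out Inequality).** *Let $\pi$ be a log-concave probability density on $\mathbb R^d$. Let $G_1,\dots,G_n$ be convex sets whose intersection has positive $\pi$-measure. Then*

$$
\sum_{i=1}^n\left(1-\frac{\pi\big(\bigcap_jG_j\big)}{\pi\big(\bigcap_{j\ne i}G_j\big)}\right)\lesssim d.
$$

The order $d$ is attained by the $2d$ halfspaces that define a cube, under a very wide Gaussian prior.

Now let $\ell(\cdot,z)$ be zero on a convex set $C_z$ and infinite elsewhere, and put $\operatorname{err}(w)=\mathbb P_z(w\notin C_z)$.

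**Theorem 2 (Random Feasible Points).** *Let $w$ be drawn from $\pi$ conditioned on $V_S$. For every $\varepsilon>0$,*

$$
\mathbb P(\operatorname{err}(w)\ge\varepsilon)\le e^{Cd-\varepsilon m/2}.
$$

*Moreover, with probability at least $1-\delta$, the mean $\bar w_S$ of this conditional distribution satisfies $\operatorname{err}(\bar w_S)\lesssim(d+\ln(1/\delta))/m$.*

Log-concavity cannot be dropped. In the planar example of the introduction, take a prior that spreads all but a mass much smaller than $2^{-m}$ evenly over the $N$ points. The output then has error $1/2$ with high probability.

### 4.2 General convex losses

**Assumption 1.** *The comparator $w^\star$ has $U(w^\star)<\infty$. For almost every $z$, its loss is finite and $\ell(w^\star,z)-\inf_w\ell(w,z)\le M$.*

The comparator need not minimize the risk. Call a measurable function $Y_w(z)$ a *clipped excess loss* if

$$
|Y_w(z)|\le M\qquad\text{and}\qquad Y_w(z)\le\ell(w,z)-\ell(w^\star,z).
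$$

The largest one is $\min\{\ell(w,z)-\ell(w^\star,z),M\}$.

**Theorem 3 (Excess Risk Bound).** *Under Assumption 1, fix $\gamma>0$ and $0<\beta\le\min\{\gamma,m/(4M)\}$. For any clipped excess loss, with probability at least $1-\delta$ a draw $w\sim\widehat p_{S,\gamma}$ satisfies*

$$
\mathbb E_zY_w\le\frac{4\beta}{m}\,\mathbb E_zY_w^2+C\,\frac{d\ln(e\gamma/\beta)+U(w^\star)+\ln(1/\delta)}{\beta}. \tag{3}
$$

The first consequence compares a bounded task loss with a convex surrogate. An example is the zero-one loss and the multiclass hinge loss, with any number of labels.

**Corollary 4 (First-Order Oracle Inequality).** *Suppose that $\ell\ge0$, that $\ell(w^\star,z)\le M$ almost surely, and that $U(w^\star)<\infty$. Let $0\le\ell_0\le\min\{\ell,M\}$ be measurable. Put*

$$
R^\star=\mathbb E_z\ell(w^\star,z),\qquad \Lambda=d+U(w^\star)+\ln(1/\delta),\qquad\gamma=\min\left\{\frac m{8M},\sqrt{\frac{m\Lambda}{MR^\star}}\right\}.
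$$

*Then, with probability at least $1-\delta$,*

$$
\mathbb E_z\ell_0(w,z)-R^\star\lesssim\sqrt{\frac{MR^\star\Lambda}{m}}+\frac{M\Lambda}{m}.
$$

The second consequence concerns the ordinary, untempered posterior. It requires no smoothness, identifiability or entropy condition.

**Corollary 5 (Posterior Contraction).** *Let $p_w(y\mid x)$ be conditional densities that are log-concave in $w$, and suppose that the data follow $p_{w^\star}$, where $U(w^\star)<\infty$. Assume that $\sup_wp_w(y\mid x)\le e^Mp_{w^\star}(y\mid x)$ almost surely, with $M\ge2$. Then, with probability at least $1-\delta$, a draw $w$ from the Bayes posterior satisfies*

$$
\frac12\,\mathbb E_x\int\Big(\sqrt{p_w(y\mid x)}-\sqrt{p_{w^\star}(y\mid x)}\Big)^2\mathrm dy\;\lesssim\;\frac{M\big(d\ln M+U(w^\star)+\ln(1/\delta)\big)}{m}.
$$

For discrete labels, the ratio condition holds if each true conditional probability is either zero or at least $e^{-M}$.

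**Remark.** The proofs keep track of the constant $K$ in (P3), and it enters only by replacing $d$ with $Kd$. A reader who prefers to rely on the earlier estimate $K\lesssim\sqrt{\ln(ed)}$ of Klartag (2023) obtains all the statements with $d\sqrt{\ln(ed)}$ in place of $d$.

## 5 Proofs

### 5.1 Common Tools

**Lemma 6.** *Let $F$ be convex with $0<\int e^{-F}<\infty$, and let $0<\theta\le1$. For every $y$ with $F(y)<\infty$,*

$$
\int e^{-F}\ge\theta^de^{-(1-\theta)F(y)}\int e^{-\theta F}.
$$

*Consequently $e^{-F}/\int e^{-F}\le\theta^{-d}e^{-\theta F}/\int e^{-\theta F}$ pointwise.*

*Proof.* For the first claim, substitute $w=(1-\theta)y+\theta u$ and use convexity. For the second, (P1) lets us normalize $\inf F=0$. Then $e^{-F}\le e^{-\theta F}$, and we let $F(y)\to0$ in the first claim. ∎

From now on $J$ is a uniformly random subset of $[m]$, independent of the sample.

**Lemma 7.** *Let $(Z_I)_{I\subseteq[m]}$ be positive numbers such that, for every $I$,*

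$$
\sum_{i\in I}\Big(1-\sqrt{Z_I/Z_{I\setminus i}}\Big)\le D. \tag{4}
$$

*Then $Z_{[m]}^{-1/2}\le2^D\,\mathbb E_JZ_J^{-1/2}$.*

*Proof.* Put $a_I=Z_I^{-1/2}$. Let $P(q)=\mathbb Ea_I$, where $I$ contains each index independently with probability $q$. Differentiating this polynomial gives

$$
qP'(q)=q\sum_{i=1}^m\mathbb E\big[a_{I\cup i}-a_{I\setminus i}\big]=\mathbb E\sum_{i\in I}(a_I-a_{I\setminus i})\le DP(q).
$$

Integrate $(\ln P)'\le D/q$ from $1/2$ to $1$. ∎

**Lipschitz approximation.** Let $g$ be convex, bounded below and not identically infinite, and define

$$
g^{(k)}(w)=\inf_u\{g(u)+k\|w-u\|\}.
$$

This function is convex and $k$-Lipschitz, and $\inf g\le g^{(k)}\le g$. As $k\to\infty$ it increases to $g$ off the boundary of $\{g<\infty\}$, hence almost everywhere. By (P1), $U^{(k)}(w)\ge a\|w\|-b$ for $k\ge a$. So dominated convergence applies to all the normalizing constants below.

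**Integration by parts.** Suppose that $U,f_1,\dots,f_n$ are convex, Lipschitz and bounded below. Let $\mu\propto e^{-F}$ with $F=U+\sum_if_i$, and let $\bar w$ be its mean. By (P1), the divergence of $(w-y)e^{-F(w)}$ integrates to zero. Thus

$$
\mathbb E_\mu\langle\nabla U(w),w-y\rangle+\sum_i\mathbb E_\mu\langle\nabla f_i(w),w-y\rangle=d\qquad\text{for every }y.
$$

By convexity, the first term is at least $\mathbb E_\mu U-U(y)$. This is nonnegative for $y=\bar w$, and it is at least $-U(y)$ for every $y$. Therefore

$$
\sum_i\mathbb E_\mu\langle\nabla f_i(w),w-\bar w\rangle\le d,\qquad\sum_i\mathbb E_\mu\langle\nabla f_i(w),w-w^\star\rangle\le d+U(w^\star). \tag{5}
$$

### 5.2 Removing One Example

In the next two lemmas, $\mu$ is a log-concave probability density with mean $\bar w$, and $1/\infty=0$.

**Lemma 8.** *Let $r\ge0$ be convex and Lipschitz with $r(\bar w)=0$, and suppose that $e^r\mu$ is log-concave. Put $A=\mathbb E_\mu\langle\nabla r(w),w-\bar w\rangle$. Then $\mathbb E_\mu r\le A$ and*

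$$
1-\frac1{\mathbb E_\mu e^r}\le C_1KA.
$$

*Proof.* The statement is invariant under affine changes of variables, so assume that $\mu$ has mean zero and identity covariance. Convexity gives $r(w)\le\langle\nabla r(w),w\rangle$, hence $\mathbb E_\mu r\le A$. The case $A=0$ is now trivial, so let $A>0$.

*Step 1: the gradient is small on average.* By Markov's inequality, the closed convex set $G=\{r\le4A\}$ has $\mu(G)\ge3/4$.

We claim that $G$ contains the centered ball of radius $1/10$. Otherwise $G$ would be disjoint from a halfspace $\{\langle u,w\rangle\ge1/10\}$ with $\|u\|=1$. By (P2), that halfspace has measure at least $1/e-1/10>1/4$, a contradiction.

At a point where $\nabla r(w)$ exists and is nonzero, take $y=\nabla r(w)/(10\|\nabla r(w)\|)$. Then

$$
4A\ge r(y)\ge r(w)+\langle\nabla r(w),y-w\rangle\ge\tfrac1{10}\|\nabla r(w)\|-\langle\nabla r(w),w\rangle.
$$

Taking expectations, we get

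$$
\mathbb E_\mu\|\nabla r\|\le50A. \tag{6}
$$

*Step 2: an intermediate density.* For $t\in[0,1]$, the function $e^{tr}\mu=\mu^{1-t}(e^r\mu)^t$ is log-concave. Its integral $N(t)$ is nondecreasing in $t$, and left-continuous by monotone convergence. It is right-continuous wherever it is finite, by (P1) and because $r$ is Lipschitz.

Let $\theta$ be the largest $t\in[0,1]$ with $N(t)\le2$. Then either $\theta=1$ or $N(\theta)=2$. The density $\rho=e^{\theta r}\mu/N(\theta)$ is log-concave and satisfies $\rho\ge\mu/2$.

For a unit vector $u$, Chebyshev's inequality under $\mu$ gives $\rho(|\langle u,w\rangle|\le2)\ge3/8$. By (P2), this probability is at most $4/s$, where $s$ is the standard deviation of $\langle u,w\rangle$ under $\rho$. Hence the covariance of $\rho$ is at most $11^2I$.

*Step 3: isoperimetry.* Let $\varphi=e^{-\theta r}$. Then $\mathbb E_\rho\varphi=1/N(\theta)$, and (6) gives

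$$
\mathbb E_\rho\|\nabla\varphi\|=\frac{\theta\,\mathbb E_\mu\|\nabla r\|}{N(\theta)}\le50A.
$$

On $G$ we have $\varphi\ge1-4A$, and $\rho(G)\ge3/8$. So (P3) yields

$$
\frac38\left(1-4A-\frac1{N(\theta)}\right)\le\mathbb E_\rho|\varphi-\mathbb E_\rho\varphi|\le550KA.
$$

Thus $1-1/N(\theta)\le1500KA$. If $\theta=1$, this is the claim. Otherwise $N(\theta)=2$, so $3000KA\ge1$, and the claim holds with $C_1=3000$. ∎

**Lemma 9.** *Let $f$ be convex and Lipschitz, and suppose that $e^f\mu$ is log-concave. Put*

$$
A=\mathbb E_\mu\langle\nabla f(w),w-\bar w\rangle,\qquad v=\mathbb E_\mu\min\{f^2,1\}.
$$

*Then, for a universal $C_2\ge1$,*

$$
\frac1{\mathbb E_\mu e^f}\ge e^{-f(\bar w)}\big(1-C_2(KA+v)\big).
$$

*Proof.* Let $\lambda$ be an affine minorant of $f$ with $\lambda(\bar w)=f(\bar w)$, and put $r=f-\lambda$. Since $\nabla\lambda$ is constant, $r$ satisfies the assumptions of Lemma 8 with the same $A$. In particular $A\ge0$.

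Write $\xi=KA+v$. We may assume that $\xi$ is below a small universal constant, since otherwise a large $C_2$ makes the right-hand side negative. With $N=\mathbb E_\mu e^r$, Lemma 8 then gives

$$
p:=1-1/N\le C_1\xi\le1/2.
$$

The density $\rho=e^r\mu/N$ is log-concave, and $\rho\ge(1-p)\mu$.

We first bound the standard deviation $s$ of $\lambda$ under $\rho$. Since $\min\{\lambda^2,1\}\le2\min\{f^2,1\}+2r$,

$$
\mathbb E_\rho\min\{\lambda^2,1\}\le\mathbb E_\mu\min\{\lambda^2,1\}+p\le2v+2A+p\lesssim\xi.
$$

If $s>0$, then (P2) gives $\rho(|\lambda|>s/4)\ge1/2$, so the left-hand side is at least $\frac12\min\{s^2/16,1\}$. For small $\xi$ it follows that $s^2\lesssim\xi$ and $s\le1/2$.

Next we bound the mean of $\lambda$ under $\rho$. Since $\mu/\rho\le N$, the variance of $\mu/\rho$ under $\rho$ is at most $N-1\le2p$. By Cauchy–Schwarz,

$$
|\mathbb E_\rho\lambda-f(\bar w)|=|\mathbb E_\rho\lambda-\mathbb E_\mu\lambda|\le s\sqrt{2p}\lesssim\xi.
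$$

Using (P2) once more,

$$
\mathbb E_\mu e^f=N\,\mathbb E_\rho e^\lambda\le(1+2p)(1+6s^2)\,e^{\mathbb E_\rho\lambda}\le e^{f(\bar w)+C\xi}.
$$

Take reciprocals and use $e^{-C\xi}\ge1-C\xi$. ∎

### 5.3 Bounds for Hard Constraints

**Lemma 1 (restated).** $\sum_i\big(1-\pi(\bigcap_jG_j)/\pi(\bigcap_{j\ne i}G_j)\big)\le C_2Kd$.

*Proof.* Let $f_i=k\operatorname{dist}(\cdot,G_i)$ and $\mu_k\propto e^{-U^{(k)}-\sum_if_i}$. Since $f_i$ is convex and nonnegative, both $f_i(\bar w)$ and $\mathbb E_{\mu_k}\min\{f_i^2,1\}$ lie between $0$ and $\mathbb E_{\mu_k}f_i$. Lemma 9 and the first inequality in (5) therefore give

$$
\sum_i\left(1-\frac1{\mathbb E_{\mu_k}e^{f_i}}\right)\le C_2Kd+(1+C_2)\sum_i\mathbb E_{\mu_k}f_i.
$$

Let $k\to\infty$. The left-hand side converges to the sum in the statement. The functions $f_ie^{-f_i}$ are bounded by one and tend to zero pointwise, while the normalizing constant of $\mu_k$ has a positive limit. Hence $\mathbb E_{\mu_k}f_i\to0$. ∎

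**Theorem 2 (restated).** *We have $\mathbb P(\operatorname{err}(w)\ge\varepsilon)\le e^{Cd-\varepsilon m/2}$, and $\operatorname{err}(\bar w_S)\lesssim(d+\ln(1/\delta))/m$ with probability at least $1-\delta$.*

*Proof.* We may assume $\varepsilon\le1$. Let $Z_I=\pi(\bigcap_{i\in I}C_{z_i})$, and let $q_I$ be the density of $\pi$ conditioned on this intersection. Since $1-\sqrt x\le1-x$ on $[0,1]$, Lemma 1 gives (4) with $D=C_2Kd$.

By Lemma 7 and Jensen's inequality, $Z_{[m]}^{-1}\le4^D\,\mathbb E_JZ_J^{-1}$. Therefore

$$
q_{[m]}(w)\le4^D\,\mathbb E_J\Big[q_J(w)\prod_{i\notin J}\mathbf 1\{w\in C_{z_i}\}\Big].
$$

Fix $w$ and condition on $J$ and $(z_i)_{i\in J}$. The product then has expectation $(1-\operatorname{err}(w))^{m-|J|}$. Integrating over $\{w:\operatorname{err}(w)\ge\varepsilon\}$ gives

$$
\mathbb P(\operatorname{err}(w)\ge\varepsilon)\le4^D\,\mathbb E(1-\varepsilon)^{m-|J|}=4^D(1-\varepsilon/2)^m\le4^De^{-\varepsilon m/2}.
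$$

We turn to the mean. If $\bar w_S\notin C_z$, then $C_z$ is disjoint from an open halfspace whose boundary contains $\bar w_S$. By (P2), that halfspace has $q_{[m]}$-measure at least $1/e$. Hence

$$
\operatorname{err}(\bar w_S)\le e\,\mathbb E[\operatorname{err}(w)\mid S].
$$

Integrating the tail bound gives $\mathbb Ee^{m\operatorname{err}(w)/4}\le1+4^D$. By Jensen's inequality, $\mathbb Ee^{m\operatorname{err}(\bar w_S)/(4e)}\le1+4^D$ as well. Markov's inequality completes the proof. ∎

### 5.4 Bounds for General Convex Losses

Put $L=4C_2$, $x_0=L+1$ and $\alpha=1/(2(L+2)^3)$. Define

$$
\psi(x)=\begin{cases}\alpha(x+x^2/2),&-1\le x\le x_0,\\ \psi(x_0)+x-x_0,&x>x_0,\end{cases}
$$

and $\psi(\infty)=\infty$. This function is convex, nondecreasing and $1$-Lipschitz. It satisfies $\psi(0)=0$, $\psi\ge-1$ and $\psi(x)\ge\alpha x$. Taking $\psi'(x_0)$ to be the left derivative, we also have

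$$
x\psi'(x)\ge\psi(x)+L\min\{\psi(x)^2,1\}. \tag{7}
$$

Indeed, for $x\le x_0$,

$$
x\psi'(x)-\psi(x)=\frac{\alpha x^2}2\ge L\alpha^2x^2(L+2)^2\ge L\psi(x)^2.
$$

For $x>x_0$ we have $x\psi'(x)-\psi(x)=x_0-\psi(x_0)\ge L$.

**Lemma 10.** *Let $X_1,\dots,X_m:\mathbb R^d\to[-1/4,\infty]$ be convex with $X_i(w^\star)\le0$. Put*

$$
Z_I=\int e^{-U-\sum_{i\in I}\psi(X_i)},
$$

*and assume $Z_{[m]}>0$. Then (4) holds with $D=2C_2Kd+(d+U(w^\star))/2$.*

*Proof.* Replacing $U$ and $X_i$ by $U^{(k)}$ and $X_i^{(k)}$ preserves the assumptions and does not increase $U(w^\star)$. Each $Z_I$ converges as $k\to\infty$. We may therefore assume that all these functions are Lipschitz.

Fix $I$. Let $f_i=\psi\circ X_i$, which is convex and Lipschitz, and let $\mu\propto e^{-U-\sum_{i\in I}f_i}$. Let $A_i$ and $v_i$ be the quantities of Lemma 9 for $f_i$, and put $t_i=C_2(KA_i+v_i)$. Since $Z_I/Z_{I\setminus i}=1/\mathbb E_\mu e^{f_i}$, that lemma gives

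$$
\sqrt{Z_I/Z_{I\setminus i}}\ge e^{-f_i(\bar w)/2}(1-t_i).
$$

Using $1-e^{-x}\le x$ and $-1\le f_i(\bar w)\le\mathbb E_\mu f_i$, we obtain

$$
1-\sqrt{Z_I/Z_{I\setminus i}}\le\tfrac12\mathbb E_\mu f_i+2t_i=\tfrac12\big(\mathbb E_\mu f_i+Lv_i\big)+2C_2KA_i. \tag{8}
$$

Since $X_i$ is convex and $\psi$ is nondecreasing, $f_i(w+t(w^\star-w))\le\psi((1-t)X_i(w))$ for $t\in[0,1]$, with equality at $t=0$. Differentiate at $t=0$ and apply (7). For almost every $w$,

$$
\langle\nabla f_i(w),w-w^\star\rangle\ge X_i(w)\,\psi'(X_i(w))\ge f_i(w)+L\min\{f_i(w)^2,1\}.
$$

So $\mathbb E_\mu f_i+Lv_i\le\mathbb E_\mu\langle\nabla f_i(w),w-w^\star\rangle$. Sum (8) over $i\in I$ and use both inequalities in (5). ∎

**Theorem 3 (restated).** *Under Assumption 1, for $0<\beta\le\min\{\gamma,m/(4M)\}$, inequality (3) holds with probability at least $1-\delta$.*

*Proof.* Put $\eta=\beta/m$ and

$$
X_z(w)=\eta\big(\ell(w,z)-\ell(w^\star,z)\big)\ge-1/4,\qquad X_i=X_{z_i}.
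$$

Take $Z_I$ and $D$ from Lemma 10, and let $q_I=e^{-U-\sum_{i\in I}\psi(X_i)}/Z_I$. This density depends only on the examples indexed by $I$.

*Step 1: comparison with a random half, for $\gamma=\beta$.* Apply Lemma 6 with $F=U+\sum_iX_i$, $y=w^\star$ and $\theta=\alpha$. Since $\alpha U\le U$ and $\alpha x\le\psi(x)$,

$$
\int e^{-U-\sum_iX_i}\ge\alpha^de^{-U(w^\star)}Z_{[m]}. \tag{9}
$$

Fix a point $w$ at which all the $X_i$ are finite, and let $b_i=e^{\psi(X_i(w))-X_i(w)}$. Then $0<b_i\le e^{1/4}<2$. The positive weights

$$
\omega_J=\prod_{i\in J}b_i\prod_{i\notin J}(2-b_i)
$$

satisfy $\mathbb E_J\omega_J=1$. By Lemma 7 and Cauchy–Schwarz,

$$
\frac1{Z_{[m]}}\le4^D\big(\mathbb E_JZ_J^{-1/2}\big)^2\le4^D\,\mathbb E_J\frac1{\omega_JZ_J}. \tag{10}
$$

For $x\ge-1/4$ define

$$
\kappa(x)=\frac{e^{-x}}{2-e^{\psi(x)-x}}=\frac1{2e^x-e^{\psi(x)}},\qquad\kappa(\infty)=0.
$$

We have $e^{-X_i}/b_i=e^{-\psi(X_i)}$ and $e^{-X_i}/(2-b_i)=\kappa(X_i)$. Multiplying (10) by $e^{-U(w)-\sum_iX_i(w)}$ and using (9) gives

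$$
\widehat p_{S,\beta}(w)\le e^{D'}\,\mathbb E_J\Big[q_J(w)\prod_{i\notin J}\kappa(X_i(w))\Big], \tag{11}
$$

where

$$
D'=D\ln4+d\ln(1/\alpha)+U(w^\star)\lesssim Kd+U(w^\star).
$$

If some $X_i(w)$ is infinite, then (11) holds because its left-hand side is zero.

*Step 2: testing on the other half.* Put $k(w)=\mathbb E_z\kappa(X_z(w))\ge0$. Conditionally on $J$ and $(z_i)_{i\in J}$, the product in (11) has expectation $k(w)^{m-|J|}$. Hence, for $0<t\le1$ and $w\sim\widehat p_{S,\beta}$,

$$
\mathbb P(k(w)\le1-t)\le e^{D'}(1-t/2)^m\le e^{D'-tm/2}. \tag{12}
$$

For $t>1$ the event is empty.

Now let $\gamma\ge\beta$ and $\theta=\beta/\gamma$. By Lemma 6, $\widehat p_{S,\gamma}$ is at most $\theta^{-d}$ times the Gibbs density with parameter $\beta$ and potential $\theta U$. Bound (12) applies to the latter, because $\theta U(w^\star)\le U(w^\star)$. So for $w\sim\widehat p_{S,\gamma}$, with probability at least $1-\delta$,

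$$
1-k(w)\le\frac2m\Big(D'+d\ln\frac\gamma\beta+\ln\frac1\delta\Big). \tag{13}
$$

*Step 3: from $k$ to the excess risk.* Both $e^{-x}$ and $\psi(x)-x$ are nonincreasing, so $\kappa$ is nonincreasing. For $|x|\le1/4$, using $\alpha\le1/54$,

$$
2e^x\ge2+2x+\tfrac{11}{12}x^2,\qquad e^{\psi(x)}\le1+\psi(x)+\psi(x)^2\le1+\alpha x+\tfrac12x^2.
$$

Thus $\kappa(x)\le1/(1+u)$, where $u=(2-\alpha)x\in[-1/2,1/2]$. It follows that

$$
1-\kappa(x)\ge u-2u^2\ge(2-\alpha)(x-4x^2).
$$

Since $\eta Y_w(z)\le X_z(w)$ and $|\eta Y_w(z)|\le1/4$,

$$
1-k(w)\ge\mathbb E_z\big[1-\kappa(\eta Y_w)\big]\ge(2-\alpha)\big(\eta\,\mathbb E_zY_w-4\eta^2\,\mathbb E_zY_w^2\big).
$$

Combine this with (13) and divide by $(2-\alpha)\eta$ to obtain (3). ∎

*Proof of Corollary 4.* The function $Y_w=\ell_0(w,z)-\ell(w^\star,z)$ is a clipped excess loss. It satisfies $Y_w^2\le M(\ell_0(w,z)+\ell(w^\star,z))$, and so

$$
\mathbb E_zY_w^2\le M(\mathbb E_zY_w+2R^\star).
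$$

Apply (3) with $\beta=\gamma\le m/(8M)$ and rearrange:

$$
\mathbb E_zY_w\le\frac{16\gamma MR^\star}m+\frac{2C\Lambda}\gamma.
$$

Substituting the value of $\gamma$ gives the claim. ∎

*Proof of Corollary 5.* Take $\ell(w,z)=-\ln p_w(y\mid x)$ and $\gamma=m$, so that Assumption 1 holds. Let $T=\ell(w,z)-\ell(w^\star,z)$ and $Y_w=\min\{T,M\}$. We claim that

$$
Y_w-1+e^{-T}\ge\frac{Y_w^2}{2M}.
$$

Indeed, the left-hand side is at least $T^2/2$ for $T\le0$. It is at least $T^2/(2+T)$ for $0\le T\le M$, and at least $M-1\ge M/2$ for $T>M$.

Since $\mathbb E_ze^{-T}\le1$, the claim gives $\mathbb E_zY_w^2\le2M\,\mathbb E_zY_w$. Inequality (3) with $\beta=m/(16M)$ then yields

$$
\mathbb E_zY_w\lesssim\frac{M\big(d\ln M+U(w^\star)+\ln(1/\delta)\big)}m.
$$

The squared Hellinger distance in the statement equals $\mathbb E_z[1-e^{-T/2}]$. Finally, $2(1-e^{-T/2})\le\min\{T,2\}\le Y_w$. ∎
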